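# The Cost of Arity in Tree Projections and Generalized Hypertree Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greco and Scarcello showed that tree projections can be computed in time single-exponential in the arity $k$ of the views. The same follows for generalized hypertree decompositions of fixed width $w$, where $k$ is the largest number of variables occurring in $w$ atoms. We study how far the base of this exponential can be lowered.

For every fixed $w$, we compute a width-$w$ decomposition, if one exists, in time $2^{k/2}$ times a polynomial. For $w\ge5$, the base $\sqrt2$ is optimal, unless the satisfiability of nondeterministic branching programs can be decided exponentially faster than by exhaustive search. For monotone circuits over a fixed Gaifman graph, the same lower bound holds unconditionally for every $w\ge2$, and it is attained for $w=2$. For arbitrary views, we obtain the base $1.7347$, and we prove a lower bound of $3^{1/3}>\sqrt2$ in the same two senses.

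**Keywords:** Structural Decomposition Methods; Tree Projections; Hypertree Decompositions; Parameterized Complexity; Monotone Circuits

## 1. Introduction

We ask how the cost of decomposing a conjunctive query depends on the number of variables in its atoms and views. All statements concern hypergraphs, so they apply equally to constraint satisfaction problems.

### 1.1. Tree Projections and Small Arities

A tree projection of a query hypergraph $\mathcal H_1$ with respect to a hypergraph $\mathcal H_2$ of *views* is an acyclic hypergraph that covers $\mathcal H_1$ and is covered by $\mathcal H_2$. When the views are the unions of at most $w$ query atoms, tree projections are the generalized hypertree decompositions of width $w$. Deciding their existence is NP-hard [9], already for $w=2$ [8].

Greco and Scarcello [10] showed that greedy strategies in the Robber and Captain game can be computed in polynomial time. They also observed that greedy strategies lose nothing once every subset of every view is made available [10, Section 5.2]. Hence, if views have at most $k$ variables, tree projections can be computed in time polynomial in $2^k$ and in the input size. For width-$w$ decompositions of a query with $n$ variables and atoms of arity at most $r$, we have $k\le\min\{n,wr\}$.

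### 1.2. The Base of the Exponential

The base of the exponential determines which arities are affordable. We improve it, and we prove limits on further improvement. The notation $O^*$ hides factors polynomial in the input size, whose degree may depend on $w$.

▶ For every fixed $w$, width-$w$ generalized hypertree decompositions can be computed in time $O^*(2^{k/2})$ (Corollary 3.8). This also improves the bound $O^*(1.7347^n)$ that follows from [16] for fixed width to $O^*(1.4143^n)$. For arbitrary views, time $O^*(1.7347^k)$ suffices (Theorem 3.3).

▶ Suppose that the satisfiability of nondeterministic branching programs with $N$ variables and size $s$ cannot be decided in time $2^{(1-\delta)N}s^{O(1)}$ for any $\delta>0$. Then the base $\sqrt2$ is optimal for every $w\ge5$, and the base for arbitrary views is at least $3^{1/3}$ (Theorems 4.4 and 4.5).

▶ With no assumption, the same lower bounds hold for monotone circuits over a fixed Gaifman graph, now for every $w\ge2$ (Theorem 5.2). This model includes the decision procedure of [10]. For $w=2$, we give a matching monotone upper bound (Theorem 5.1).

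Bounds of the second kind have usually been derived from the Strong Exponential Time Hypothesis. Refutations of that hypothesis, and of the Exponential Time Hypothesis, were announced in October 2026 (see [15, 17]). We use neither. They concern CNF formulas of bounded clause width, and we know of no algorithm contradicting the assumption above.

**Organization.** Section 2 fixes notation, and Section 3 presents the algorithms. Sections 4 and 5 prove the conditional and the unconditional lower bounds. Section 6 discusses related literature, and Section 7 lists open problems.

## 2. Preliminaries

**Hypergraphs and Components.** The *arity* of a hypergraph is the size of its largest hyperedge. Its *Gaifman graph* joins two nodes if they share a hyperedge. Throughout, $G$ is the Gaifman graph of the query and $n$ is its number of nodes.

The *border* $\partial C$ of a set $C$ consists of the nodes outside $C$ with a neighbor in $C$. Its *frontier* is $\mathrm{Fr}(C)=C\cup\partial C$. An *$[M]$-component* is a connected component of $G-M$. Logarithms are binary.

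**Tree Decompositions.** A tree decomposition of $G$ assigns a *bag* of nodes to each vertex of a tree. Every edge must lie in a bag, and the vertices whose bags contain a given node must form a non-empty subtree. We use two standard facts.

- **(T1)** The vertices whose bags meet a connected set of nodes form a subtree.
- **(T2)** Pairwise intersecting subtrees have a common vertex. In particular, every clique lies in a bag.

**Tree Projections.** Given a family $\mathcal V$ of views, a set of nodes is *covered* if it is included in a view. A tree projection exists if, and only if, $G$ has a tree decomposition with covered bags. We then say that $(G,\mathcal V)$ has a tree projection.

Let $\mathcal H^w$ consist of all unions of at most $w$ hyperedges of $\mathcal H$. The *generalized hypertree width* satisfies $\mathit{ghw}(\mathcal H)\le w$ if, and only if, $(G,\mathcal H^w)$ has a tree projection. The letter $k$ always denotes the arity of the views, hence of $\mathcal H^w$ in this case. The letter $r$ denotes the arity of $\mathcal H$.

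**Potential Maximal Cliques.** We take the characterization in [4] as the definition. A non-empty set $M$ is a *potential maximal clique* (PMC) if:

- **(P1)** no $[M]$-component has border $M$; and
- **(P2)** any two non-adjacent nodes of $M$ lie in the border of a common $[M]$-component.

We rely on three published results.

**Theorem 2.1.**

1. ([5]) *The PMCs of a graph with $k$ nodes can be listed in time $O(1.7347^k)$.*
2. ([3]) *Let $f,g$ map the subsets of a $t$-element set to $\{-\infty,0,\dots,B\}$. All values $(f*g)(J)=\max_{J'\subseteq J}(f(J')+g(J\setminus J'))$ can be computed in time $2^t(t+B)^{O(1)}$.*
3. ([2]) *For fixed $q\ge3$, monotone circuits deciding whether a graph with $p$ nodes has a $q$-clique have size $\Omega(p^q/(\log p)^q)$.*

**Branching Programs.** A *nondeterministic branching program* is a directed acyclic graph with a source and a sink, some of whose arcs are labeled by literals over $N$ Boolean variables. It is *satisfiable* if some assignment makes all labels on some source–sink path true. Its size $s\ge N$ counts vertices and arcs. Boolean formulas over $\wedge,\vee,\neg$ translate into such programs with linear overhead.

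The **BP hypothesis** states that there is no $\delta>0$ for which satisfiability can be decided in time $2^{(1-\delta)N}s^{O(1)}$. Assumptions of this kind were proposed in [1].

## 3. Faster Algorithms

We first recall the recursion of Bouchitté and Todinca [4], in the form needed for views. We then evaluate it separately inside each view.

### 3.1. Winning Blocks

By adding an isolated node with its own view, we may assume that $G$ is disconnected. A connected set $C$ is a *block* if $\partial C$ is covered and some other $[\partial C]$-component $C'$ has $\partial C'=\partial C$. We call $C'$ a *mate* of $C$.

A connected set $C$ is *winning* if $G[\mathrm{Fr}(C)]$ has a tree decomposition with covered bags, one of which includes $\partial C$. Such a decomposition is a *witness* for $C$. The components of $G$ are blocks, and a tree projection exists precisely when all of them are winning.

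A *move* for $C$ is a covered set $M$ with $\partial C\subseteq M\subseteq\mathrm{Fr}(C)$. Its *options* are the $[M]$-components included in $C$. If all options of a move are winning, then so is $C$: attach their witnesses to a new bag $M$.

**Lemma 3.1** (cf. [4]). *Every winning block $C$ has a move $M\ne\partial C$ that is a PMC of $G$ and whose options are winning blocks.*

**Proof.** Choose a witness for $C$ in which the fewest pairs of nodes share a bag. Let $M$ be inclusion-maximal among its bags that include $\partial C$.

If $D\subseteq C$ is connected and a bag includes $\partial D$, then (T1) and (T2) give a bag that includes $\partial D$ and meets $D$. By maximality, $M\neq\partial C$, and $M\ne\partial D$ for every option $D$. All other $[M]$-components have their borders in $\partial C$, so (P1) holds. Intersecting all bags with $\mathrm{Fr}(D)$ gives a witness for the option $D$, with $\partial D$ as a bag.

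Suppose that $x,y\in M$ violate (P2). A mate of $C$ is an $[M]$-component. Thus $\partial C$, as well as the border of each option, is included in $M\setminus\{x\}$ or in $M\setminus\{y\}$. Take these two sets as adjacent bags and attach the above witnesses of the options. In the resulting witness for $C$, no new pair shares a bag, and $x,y$ no longer do. This contradicts our choice.

Finally, let $D$ be an option. Pick $x\in M\setminus\partial D$, and let $D'$ be the $[\partial D]$-component containing $x$. By (P2), each node of $\partial D$ is adjacent to $x$ or to an $[M]$-component adjacent to $x$. Such a component lies in $D'$. Hence $D'$ is a mate of $D$. □

### 3.2. Arbitrary Views

For a set $X$ of nodes, the *torso* $G_X$ is obtained from $G[X]$ by turning the border of each $[X]$-component into a clique. For $U\subseteq X$, let $\widehat U$ be the union of $U$ and all $[X]$-components adjacent to $U$.

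**Lemma 3.2.** *Let $D$ be connected, with $\partial D\subseteq X$, and let $U=D\cap X$. If $U=\emptyset$, then $D$ is an $[X]$-component. Otherwise $D=\widehat U$, the set $U$ is connected in $G_X$, and its border in $G_X$ is $\partial D$.*

**Proof.** An $[X]$-component avoids $\partial D$, so it lies in $D$ as soon as it meets $\mathrm{Fr}(D)$. This proves the first claim and $\widehat U\subseteq D$. If $U\neq\emptyset$, every $[X]$-component in $D$ is adjacent to $U$, because $D$ is connected. Thus $D=\widehat U$. The other claims follow from the definition of $G_X$. □

**Theorem 3.3.** *A tree projection, if one exists, can be computed in time $O^*(1.7347^k)$.*

**Proof.** Let $M$ be a PMC of $G$ included in a view $h$. By Lemma 3.2, the components of $G_h-M$ are the non-empty intersections of the $[M]$-components with $h$, and they have the same borders. The border of an $[M]$-component that misses $h$ is a clique of $G_h$. Therefore $M$ is a PMC of $G_h$.

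Using Theorem 2.1(1), list all triples $(C,M,h)$ where $M$ is a PMC of $G_h$ and $M\neq\partial C$ is a move for the block $C$. Given $M$, there are at most $n$ choices for $C$: a mate $C'$ is an $[M]$-component, and $C$ is the $[\partial C']$-component including $M\setminus\partial C'$.

By Lemma 3.1, a block $C$ is winning if, and only if, in some listed triple $(C,M,h)$ all options are winning blocks. Evaluate this recursion in order of increasing $|C|$. □

### 3.3. Views Made of Few Cliques

Every view in $\mathcal H^w$ is a union of at most $w$ cliques of $G$. We shall see that there are then only $O^*(2^{k/2})$ blocks. However, there may be many more PMCs.

**Example 3.4.** Take the rows and columns of a $3\times t$ array as hyperedges. The union of the three rows is a view of size $k=3t$. Choose one node per column, using every row, and let $M$ consist of the other nodes. There are three $[M]$-components, none with border $M$, and each node of $M$ lies in exactly two of their borders. Hence $M$ is a PMC, and there are $\Theta(3^{k/3})$ such sets. ◁

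The next lemma shows that disjoint triangles, like the columns above, are the only obstacle. A *pattern* in a graph consists of an independent set $I$ and $t\ge0$ triangles, all pairwise disjoint and with no edges between them. It *represents* the $3^t$ independent sets obtained by adding to $I$ one node from each triangle. Its *cost* is $2^t$.

**Lemma 3.5.** *Given a graph with $\kappa$ nodes, one can compute in time $2^{\kappa/2}\kappa^{O(1)}$ patterns of total cost at most $2^{\kappa/2}$ that together represent every maximal independent set.*

**Proof.** We recurse, returning the empty pattern for the empty graph. To *select* a node means to add it to $I$ and to delete it together with its neighbors. Put $\lambda=2^{-1/2}$, and apply the first applicable rule. The stated factor bounds the total cost divided by $2^{\kappa/2}$, by induction.

1. If a node has degree at least three, either select it or delete it. The factor is $\lambda^4+\lambda<1$.
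2. If a node is isolated, select it. The factor is $\lambda$.
3. If a node has degree one, select it or its neighbor. The factor is $2\lambda^2=1$.
4. If a component is a triangle, delete it and add it to all resulting patterns. The factor is $2\lambda^3<1$.
5. Otherwise, some component is a cycle of length at least four, with consecutive nodes $a,v,b$. Select $v$, or select $a$, or select $b$ and delete $a$. The factor is $2\lambda^3+\lambda^4<1$.

In each case, every maximal independent set agrees with some branch and restricts to a maximal independent set of the remaining graph. □

We next show that a pattern can be processed in time close to its cost.

**Lemma 3.6.** *Fix $w$. Let $\Gamma$ be a graph whose $\kappa\le n$ nodes are partitioned into possibly empty independent sets $X_0,\dots,X_w$. For $1\le j\le w$, let $\mathcal L_j$ be a list of subsets of $X_j$, including $\emptyset$, with weights in $\{0,\dots,n\}$. For $A_0\subseteq X_0$, let $\mathrm{opt}(A_0)$ be the maximum total weight of sets $A_j\in\mathcal L_j$, one per list, such that $A_0\cup\dots\cup A_w$ is independent.*

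*After preprocessing in time $(2^{\kappa/2}+\sum_j|\mathcal L_j|)\,n^{O(1)}$, each value $\mathrm{opt}(A_0)$ can be found in time $n^{O(1)}$. An optimal choice for a given $A_0$ can be recovered within the preprocessing bound.*

**Proof.** Write $N(\cdot)$ for neighborhoods in $\Gamma$. Call $U\subseteq X_j$ *closed* if it contains every $x\in X_j$ with $N(x)\subseteq N(U)$. For $A\subseteq X_j$, put $\mathrm{key}_j(A)=A$ if $|X_j|\le\kappa/2$, and $\mathrm{key}_j(A)=N(A)$ otherwise. For each $j$, the keys are subsets of a set of at most $\kappa/2$ nodes. Moreover, for closed $U$,

$$A\subseteq U\iff \mathrm{key}_j(A)\subseteq\mathrm{key}_j(U).$$

By dynamic programming over subsets, tabulate the maximum weight $f_j(K)$ of a member of $\mathcal L_j$ whose key is included in $K$.

Let $\mathcal I$ be the family of the sets represented in Lemma 3.5 whose intersection with each $X_j$ is closed. It contains every maximal independent set $Y$: if $N(x)\subseteq N(Y\cap X_j)$, then $x$ has no neighbor in $Y$, so $x\in Y$. Consequently, $\mathrm{opt}(A_0)$ is the maximum of

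$$\sum_{j=1}^w f_j(\mathrm{key}_j(Y\cap X_j))$$

over all $Y\in\mathcal I$ with $\mathrm{key}_0(A_0)\subseteq\mathrm{key}_0(Y\cap X_0)$.

Consider a pattern with set $I$ and triangles numbered $1,\dots,t$. A triangle has at most one node in each class. If every triangle in $J\subseteq\{1,\dots,t\}$ meets $X_j$, let $U_j(J)$ consist of the nodes of $X_j$ in $I$ or in these triangles. The represented sets correspond to the partitions $(J_0,\dots,J_w)$ of $\{1,\dots,t\}$ for which all $U_j(J_j)$ are defined.

For $j\ge1$, put $g_j(J)=f_j(\mathrm{key}_j(U_j(J)))$ if $U_j(J)$ is defined and closed, and $g_j(J)=-\infty$ otherwise. Compute $g=g_1*\dots*g_w$ by Theorem 2.1(2). Whenever $U_0(J_0)$ is defined and closed, record $g(\{1,\dots,t\}\setminus J_0)$ in a table at position $\mathrm{key}_0(U_0(J_0))$, keeping the largest value seen. This takes time $2^tn^{O(1)}$.

After all patterns are processed, replace each table entry by the maximum over its supersets. The entry at $\mathrm{key}_0(A_0)$ is now $\mathrm{opt}(A_0)$. Tracing the maxima backwards recovers an optimal choice. □

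**Theorem 3.7.** *Fix $w$. If every view is given as a union of at most $w$ cliques of $G$, then a tree projection, if one exists, can be computed in time $O^*(2^{k/2})$.*

**Proof.** We may assume that the cliques of each view are disjoint.

*Listing the blocks.* Let $C$ be a block with mate $C'$, and let $h\supseteq\partial C$ be a view. If $C$ or $C'$ misses $h$, then it is an $[h]$-component. Otherwise, note that no clique meets both $C$ and $C'$. For one of them, the cliques of $h$ that it meets therefore have at most $k/2$ nodes in total. By Lemma 3.2, it equals $\widehat U$ for a subset $U$ of these nodes. Thus there are at most $n+2^w2^{k/2}$ candidate borders per view, and all blocks can be listed in time $O^*(2^{k/2})$.

*Marking the blocks.* We perform $n$ rounds. In each round, we mark the blocks having a move whose options were all marked in earlier rounds. By Lemma 3.1 and induction on size, this marks exactly the winning blocks. It remains to implement one round.

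A *setting* consists of a view $h$, a node $z$, and a partition of $X=h\cup\{z\}$ into classes $X_0,\dots,X_w$, such that $z\in X_0$ and each clique of $h$ lies in one class. There are polynomially many settings. For each of them:

- Let $\Gamma$ be $G_X$ without the edges inside the classes.
- Call an $[X]$-component *bad* if it is not marked, and let $\beta(D)$ count the bad components included in $D$.
- Put $\emptyset$ in $\mathcal L_j$ with weight $0$. For each marked block $D$ with $\partial D\subseteq X$ and $\emptyset\ne D\cap X\subseteq X_j$, put $D\cap X$ in $\mathcal L_j$ with weight $\beta(D)$.

A block $C$ *fits* the setting if $\partial C\subseteq h$, the node $z$ lies in a mate $C'$ of $C$, and $X_1\cup\dots\cup X_w$ is the union of the cliques of $h$ that meet $C$. In this case $A_0=C'\cap X$ is a non-empty subset of $X_0$, and $X\cap\mathrm{Fr}(C)=h\cap\mathrm{Fr}(C)$.

We claim that $C$ has a move with only marked options if, and only if, it fits a setting with $\mathrm{opt}(A_0)\ge\beta(C)$.

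(*Only if.*) Let $M\subseteq h$ be such a move, and pick $z$ in a mate $C'$. Let $D_1,\dots,D_p$ be the options that meet $h$. Each clique meets at most one of them, so $p\le w$. Put the cliques meeting $D_j$ in $X_j$, the other cliques meeting $C$ in $X_1$, and everything else in $X_0$. Then $C$ fits this setting.

Choose $A_j=D_j\cap X$ for $j\le p$, and $A_j=\emptyset$ for $j>p$. Since $C',D_1,\dots,D_p$ are distinct $[M]$-components, Lemma 3.2 shows that $A_0\cup\dots\cup A_w$ is independent in $\Gamma$. The remaining options are marked $[X]$-components. Hence every bad component in $C$ lies in some $D_j$, and the total weight is $\beta(C)$.

(*If.*) Take a choice of total weight at least $\beta(C)$. Let $D_j$ be the marked block associated with each non-empty $A_j$, and put $D_0=C'$. For distinct indices $i,j$ among these, Lemma 3.2 and independence show that $A_j$ avoids $\partial D_i$. Since $\partial D_i\subseteq X$, so does $D_j$. As $D_j$ is connected and $A_j\not\subseteq D_i$, it follows that $D_j$ avoids $\mathrm{Fr}(D_i)$.

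In particular, for $j\ge1$, the set $D_j$ avoids $\partial C$. It meets a clique that meets $C$, so $D_j\subseteq C$. Therefore

$$M=(h\cap\mathrm{Fr}(C))\setminus\bigcup_{j\ge1}D_j$$

is a move for $C$, and each $D_j$ with $j\geq1$ is an option. Every other option misses $X$, so it is an $[X]$-component. It is not bad, because the disjoint sets $D_j$ already include all $\beta(C)$ bad components in $C$. This proves the claim.

By Lemma 3.6, a round takes time $O^*(2^{k/2})$. To output a decomposition, recover the moves top-down. At most $n$ moves are needed, because each contains a node of its block. □

**Corollary 3.8.** *For every fixed $w$, a generalized hypertree decomposition of width at most $w$, if one exists, can be computed in time $O^*(2^{k/2})$, and hence in time $O^*(2^{\min\{n,wr\}/2})$.*

## 4. Lower Bounds from Branching Programs

Our reductions store values in separators and let the views test them. We first describe the storage, and then a way to enforce a prescribed family of views through hyperedges.

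### 4.1. Storing Values in Cuts

A *gadget* is a graph on a node set $W$ with two distinguished subsets $L,R$. A *cut* is an inclusion-minimal set of nodes that meets every $L$–$R$ path. For a cut $S$, let $A(S)$ be the set of nodes reachable from $L\setminus S$ without entering $S$.

The set $(L\cup\partial A(S))\setminus A(S)$, with the border taken in the gadget, is included in $S$ and meets every $L$–$R$ path. It therefore equals $S$, so $A(S)$ determines $S$. Note also that $L\subseteq A(S)\cup S$, that $R\subseteq W\setminus A(S)$, and that every gadget edge lies in one of these two sets.

A *code* is a family of cuts with the same value of $|A(S)|$. The next lemma shows that a value stored in a code cannot change along a decomposition.

**Lemma 4.1.** *Consider a tree decomposition of a graph that has the gadget as a subgraph. Let the bags at $x$ and $y$ include $L$ and $R$, respectively. If two bags $B,B'$ on the path from $x$ to $y$ satisfy $B\cap W\subseteq S$ and $B'\cap W\subseteq S'$ for members $S,S'$ of a code, then $S=S'$.*

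**Proof.** By (T1), both bags meet every $L$–$R$ path. By minimality, $B\cap W=S$ and $B'\cap W=S'$. Say that $B$ is at least as close to $x$ as $B'$. By (T1) again, a path that starts in $L$ and avoids $B$ also avoids $B'$. Thus $A(S)\subseteq A(S')$, and these sets have equal size. □

If a gadget has $\nu$ nodes and $\mu\ge2$ cuts, its *rate* is $\gamma=\nu/\log\mu$. The disjoint union of $p$ copies has $\mu^p$ cuts, and hence a code of size at least $\mu^p/(p\nu+1)$. So, for $b\ge2$, a domain of size at most $2^b$ can be encoded with $\gamma b+O(\log b)$ nodes.

**Example 4.2.** Let $L$ and $R$ be the two ends of a path. A single edge has two cuts and rate $2$, and it satisfies $W=L\cup R$. A path with three nodes has three cuts and rate $3/\log3$. The corresponding values of $2^{1/\gamma}$ are $\sqrt2$ and $3^{1/3}$. ◁

### 4.2. From Views to Hyperedges

**Lemma 4.3.** *Fix $w\ge2$. Let $\mathcal V$ consist of $m\ge2$ views, each given as a union $h=K_{h,1}\cup\dots\cup K_{h,w}$ of possibly empty cliques of $G$. In polynomial time, one can construct a set $Z$ of $O(\log m)$ new nodes and subsets $Z_{h,i}\subseteq Z$ with the following property.*

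*For $\mathcal V'\subseteq\mathcal V$, let $\mathcal H(\mathcal V')$ have as hyperedges the edges of $G$, all pairs of nodes that meet $Z$, and the sets $K_{h,i}\cup Z_{h,i}$ with $h\in\mathcal V'$. Then $\mathit{ghw}(\mathcal H(\mathcal V'))\le w$ if, and only if, $(G,\mathcal V')$ has a tree projection.*

**Proof.** We need a family $\mathcal F$ of functions $\mathcal V\to\{1,\dots,w\}$ that extends every assignment of values to at most $w$ views. There are $m^{O(1)}$ such assignments, and a random function extends each with probability at least $w^{-w}$. By conditional expectations, we can repeatedly find a function extending at least this fraction of the remaining ones. This gives $|\mathcal F|=O(\log m)$.

Let $Z$ contain $2w+1$ copies of each $f\in\mathcal F$, and let $Z_{h,i}$ contain the copies of those with $f(h)=i$. The $w$ hyperedges of one view cover $Z$. No other choice of at most $w$ hyperedges does. Indeed, for each view $h$ contributing to such a choice, pick an index $i_h$ whose hyperedge is not chosen. Some $f\in\mathcal F$ has $f(h)=i_h$ for all these views. Its copies can be covered only by the chosen pairs, which cover at most $2w$ nodes.

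Given a tree projection, add $Z$ to every bag to obtain a decomposition of width at most $w$. Conversely, take a decomposition of $\mathcal H(\mathcal V')$ of width at most $w$. The bags including $Z$ form a subtree. Every node and every edge of $G$ forms a clique with $Z$, and so occurs in this subtree. Removing $Z$ from its bags gives a tree decomposition of $G$. By the previous paragraph, each of these bags lies in a view of $\mathcal V'$. □

### 4.3. Simulating a Branching Program

**Theorem 4.4.** *Assume the BP hypothesis, and let $\gamma$ be the rate of any gadget. Then the existence of a tree projection cannot be decided in time $O^*(2^{(1-\varepsilon)k/\gamma})$ for any $\varepsilon\in(0,1)$. In particular, it cannot be decided in time $O^*(c^k)$ with $c<3^{1/3}$.*

**Proof.** We turn a program of size $s$ into a sequence of constraints, and then into a pair $(G,\mathcal V)$.

*The constraints.* Split the $N$ Boolean variables into $g=\lceil N/b\rceil$ groups of at most $b=\lceil\log N\rceil$ bits, and regard each group as one *input variable*. Put $\ell=sg$, and add *state variables* $q_0,\dots,q_\ell$ ranging over the vertices of the program.

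For $1\le t\le\ell$, constraint $t$ involves $q_{t-1}$, $q_t$, and group $t\bmod g$. It requires either $q_{t-1}=q_t$, or an arc from $q_{t-1}$ to $q_t$ that is unlabeled or labeled by a true literal of this group. The first constraint also fixes $q_0$ to the source, and the last fixes $q_\ell$ to the sink. The constraints have a solution precisely when the program is satisfiable. Each has $s^{O(1)}$ allowed tuples.

Give each variable $v$ an interval $[\alpha_v,\omega_v]$ of steps at which it is *alive*. This is $[1,\ell]$ for input variables, and $[t,t+1]\cap[1,\ell]$ for $q_t$.

*The graph.* For each $v$, take a gadget $(W_v,L_v,R_v)$ as in Section 4.1, with a code containing one cut $S_v(a)$ for each value $a$. Add a *clock* path $c_0,\dots,c_{3\ell}$ with edges $e_i=\{c_{i-1},c_i\}$. Turn $L_v\cup\{c_{3\alpha_v-3}\}$ and $R_v\cup\{c_{3\omega_v}\}$ into cliques.

*The views.* Let $W^t$ be the union of the gadgets alive at step $t$. This step has the views $e_{3t-2}\cup W^t$ and $e_{3t}\cup W^t$. It also has a *test view* for each allowed tuple $\tau$ of constraint $t$. This view is obtained from $e_{3t-1}\cup W^t$ by replacing $W_v$ with $S_v(\tau(v))$ for each variable $v$ of the constraint.

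The instance has size $s^{O(1)}$. Only two state variables are alive at any step, so

$$k\le\gamma N+o(N)+O(\log s).$$

*From a solution to a projection.* Let $S_v$ encode the value of $v$. Form a path of bags $B_1,\dots,B_{3\ell}$, starting with $B_i=e_i$. For each $v$, add $S_v$ to all of $B_{3\alpha_v-2},\dots,B_{3\omega_v}$. Add $A(S_v)$ to the first of these bags and $W_v\setminus A(S_v)$ to the last. This is a tree decomposition of $G$, and the bags $B_{3t-2},B_{3t-1},B_{3t}$ lie in views of step $t$.

*From a projection to a solution.* Take a decomposition with covered bags. Let $T_{\le i}$ and $T_{\ge i}$ be the subtrees whose bags contain a clock node of index at most $i$ and at least $i$, respectively. The clock nodes of any bag lie in one clock edge. Hence $T_{\le3t-3}$ and $T_{\ge3t}$ are disjoint. Let $P_t$ be the shortest path joining them.

By (T2), the subtrees $P_t$, $T_{\le3t-2}$, and $T_{\ge3t-1}$ share a vertex $p_t$. Its bag includes $e_{3t-1}$, so it lies in the test view of an allowed tuple $\tau_t$.

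Fix a variable $v$. Choose vertices $x$ and $y$ whose bags include $L_v\cup\{c_{3\alpha_v-3}\}$ and $R_v\cup\{c_{3\omega_v}\}$, respectively. If constraint $t$ involves $v$, then $x\in T_{\le3t-3}$ and $y\in T_{\ge3t}$. So the path from $x$ to $y$ includes $P_t$, and in particular $p_t$. By Lemma 4.1, all these tuples $\tau_t$ give $v$ the same value. Together, the tuples form a solution.

An algorithm as in the statement would therefore decide satisfiability in time $2^{(1-\varepsilon)N+o(N)}s^{O(1)}$. □

**Theorem 4.5.** *Assume the BP hypothesis, and fix $w\ge5$ and $\varepsilon\in(0,1)$. Then $\mathit{ghw}(\mathcal H)\le w$ can be decided neither in time $O^*(2^{(1-\varepsilon)k/2})$ nor in time $O^*(2^{(1-\varepsilon)\lfloor(w-3)/2\rfloor r})$.*

**Proof.** Use the preceding construction with the single-edge gadget. We modify it so that each view is a union of five cliques.

Let $L$ and $R$ be the unions of the sets $L_v$ and $R_v$ over the input variables. Each has $N+o(N)$ nodes. Write $L_t,R_t$ for the two sides of the gadget of $q_t$, taking them to be empty for $t\notin[0,\ell]$. Add

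$$F_t=L_{t+1}\cup R_{t-2}$$

to every view of step $t$. For $1\le t\le\ell$ and $3t-2\le i\le3t$, turn the following sets into cliques:

$$L,\qquad R,\qquad L_{t-1}\cup L_t,\qquad R_{t-1}\cup R_t,\qquad e_i\cup F_t.$$

Every view is the union of its intersections with five of these cliques.

A tree projection still yields a solution, by the same proof. Indeed, $G$ has only gained edges, and $F_t$ contains neither clock nodes nor nodes of the variables in constraint $t$.

Conversely, given a solution, add $F_t$ to the bags $B_{3t-2},B_{3t-1},B_{3t}$ constructed above. Previously, the nodes of $L_{t+1}$ first occurred in $B_{3t+1}$, and those of $R_{t-2}$ last occurred in $B_{3t-3}$. So the occurrences of each node remain consecutive. The new cliques lie in bags:

- $L$ and $L_0\cup L_1$ lie in $B_1$, and $L_{t-1}\cup L_t\subseteq B_{3t-5}$ for $t\ge2$;
- $R$ and $R_{\ell-1}\cup R_\ell$ lie in $B_{3\ell}$, and $R_{t-1}\cup R_t\subseteq B_{3t+3}$ for $t<\ell$;
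- $e_i\cup F_t\subseteq B_i$.

Thus the modified pair has a tree projection precisely when the program is satisfiable.

Split each of $L$ and $R$ into $j=\lfloor(w-3)/2\rfloor$ nearly equal parts. Each view becomes a union of $2j+3\le w$ cliques, and Lemma 4.3 yields a hypergraph $\mathcal H$. Every hyperedge has $O(\log s)$ nodes outside one of these parts. Hence

$$k\le2N+o(N)+O(\log s),\qquad r\le N/j+o(N)+O(\log s).$$

Either algorithm would decide satisfiability in time $2^{(1-\varepsilon)N+o(N)}s^{O(1)}$. □

## 5. Unconditional Bounds for Monotone Circuits

Fix a pair $(G,\mathcal V)$. Let $\mathrm{TP}_{G,\mathcal V}$ be the Boolean function, with one input bit per view, that tells whether the selected views admit a tree projection.

Call a hypergraph $\mathcal H$ *saturated* if every edge of its Gaifman graph is a hyperedge. For such an $\mathcal H$, let $\mathrm{GHW}^w_{\mathcal H}$ have one input bit per hyperedge with more than two nodes. It tells whether the selected hyperedges, together with all hyperedges of size at most two, have generalized hypertree width at most $w$.

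In both cases the Gaifman graph does not depend on the input, so the function is monotone. We consider circuits of binary AND and OR gates, which may depend arbitrarily on the fixed instance. The parameters $n,k,r$ and the size $\|\cdot\|$ refer to that instance, with everything selected.

The decision procedure of [10, Section 5.2] unfolds into such a circuit. It takes an OR over the Captain's available moves and an AND over the Robber's replies.

**Theorem 5.1.** *The function $\mathrm{TP}_{G,\mathcal V}$ has monotone circuits of size $O^*(1.7347^k)$, and $\mathrm{GHW}^2_{\mathcal H}$ has monotone circuits of size $O^*(2^{k/2})$.*

**Proof.** List the triples of Theorem 3.3 for the full instance. A listed block $C$ is winning if, for some triple $(C,M,h)$, the view $h$ is available and all options are winning. By Lemma 3.1, this monotone recursion finds every winning block of the selected instance. This gives the first claim.

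For the second claim, a view is available if the hyperedges forming it are. It suffices to bound the number of PMCs in a torso partitioned into cliques $K_1,K_2$, with $|K_2|\le k/2$. Let $M$ be such a PMC, and take all components and borders in the torso.

If there is at most one $[M]$-component, then by (P1) some $x\in M$ lies in no border. By (P2), $M=\mathrm{Fr}(\{x\})$.

Otherwise, the components are $U_1=K_1\setminus M$ and $U_2=K_2\setminus M$. Pick $x\in M\setminus\partial U_1$, which must lie in $K_2$. By (P2), $M\cap K_1$ consists exactly of the nodes of $K_1$ adjacent to $U_2\cup\{x\}$. So $U_2$ and $x$ determine $M$. In total, there are at most $k+k2^{k/2}$ PMCs. □

**Theorem 5.2.** *Let $\varepsilon\in(0,1)$ and $d\ge1$.*

1. *For every gadget rate $\gamma$, there are infinitely many pairs for which every monotone circuit computing $\mathrm{TP}_{G,\mathcal V}$ has more than $2^{(1-\varepsilon)k/\gamma}\|(G,\mathcal V)\|^d$ gates.*
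2. *For every $w\ge2$, there are infinitely many saturated hypergraphs for which every monotone circuit computing $\mathrm{GHW}^w_{\mathcal H}$ has more than $2^{(1-\varepsilon)\max\{n/2,\lfloor w/2\rfloor r\}}\|\mathcal H\|^d$ gates. In particular, it has more than $2^{(1-\varepsilon)k/2}\|\mathcal H\|^d$ gates.*

**Proof.** We encode the $q$-clique problem on a set of $p=2^b$ points, where $q$ is a large constant and $b\to\infty$.

Take $q$ disjoint gadgets $(W_i,L_i,R_i)$, each with a code containing one cut $S_i(u)$ per point $u$. Let $W$ be their union. Number the pairs $i<j$ by $t=1,\dots,\ell$, and add an edge $\{a_t,a'_t\}$ on two new nodes for each $t$. Turn

$$L^*=\{a_1,\dots,a_\ell\}\cup\bigcup_iL_i\qquad\text{and}\qquad R^*=\{a'_1,\dots,a'_\ell\}\cup\bigcup_iR_i$$

into cliques. There are two *end views*, $W\cup L^*$ and $W\cup R^*$. For the $t$-th pair $i<j$ and distinct points $u,v$, there is also a *test view*

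$$\{a'_1,\dots,a'_t,a_t,\dots,a_\ell\}\cup S_i(u)\cup S_j(v)\cup\bigl(W\setminus(W_i\cup W_j)\bigr).$$

Given a graph $J$ on the points, select the end views and those test views whose pair $\{u,v\}$ is an edge of $J$. We claim that a tree projection exists precisely when $J$ has a $q$-clique.

If $u_1,\dots,u_q$ is a clique, put $S_i=S_i(u_i)$ and form a path of bags as follows. The first bag is $L^*\cup\bigcup_i(A(S_i)\cup S_i)$. Next come the bags $\{a'_1,\dots,a'_t,a_t,\dots,a_\ell\}\cup\bigcup_iS_i$ for $t=1,\dots,\ell$. The last bag is $R^*\cup\bigcup_i(W_i\setminus A(S_i))$. This is a tree decomposition covered by the selected views.

Conversely, in any such decomposition, consider the path from a bag including $L^*$ to a bag including $R^*$. By (T2), for each $t$ some bag on this path contains both $a_t$ and $a'_t$. Only test views of the $t$-th pair can cover it. By Lemma 4.1, these views agree on one point for each gadget. The points form a $q$-clique of $J$.

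Substituting edge variables and constants for the inputs of a circuit for $\mathrm{TP}_{G,\mathcal V}$ therefore gives a circuit for $q$-clique. By Theorem 2.1(3), its size is at least $2^{qb-o(b)}$. On the other hand, $k/\gamma\le qb+o(b)$, and the instance has size at most $2^{3b}$ for large $b$. Choosing $\varepsilon q>3d$ proves (1).

For (2), use the single-edge gadget, so that $L^*$ and $R^*$ partition the nodes. Split each into $\lfloor w/2\rfloor$ nearly equal parts, and apply Lemma 4.3. The resulting hypergraph is saturated. Its hyperedges $K_{h,i}\cup Z_{h,i}$ are distinct and have more than two nodes. Selecting the $w$ hyperedges of each view together, we obtain the same lower bound $2^{qb-o(b)}$.

For large $b$, the size is still at most $2^{3b}$, and $|Z|=O(b)$ with a constant independent of $q$. Thus $\max\{n/2,\lfloor w/2\rfloor r\}\le(q+c)b$, where $c$ depends only on $w$. Choosing $\varepsilon q>c+3d$ completes the proof. □

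## 6. Related Literature on Exact Decomposition Algorithms

Lemma 3.1 and the recursion over blocks are due, in essence, to Bouchitté and Todinca [4]. Moll, Tazari, and Thurley [16] applied them to hypergraph widths, with running times exponential in the total number of nodes. Theorem 3.3 adds the observation that the enumeration of [5] can be carried out in the torso of each view.

The closest precedent for Theorem 3.7 is the work of Korhonen [12], who replaced the enumeration of PMCs by subset convolution. His parameter is the number of cliques needed to cover all edges of the graph. He also showed that graphs whose nodes are covered by two cliques can have $\Theta(2^{n/2})$ minimal separators. Our convolution runs over the triangles left by branching inside one view. Lemma 3.5 is a variant of the bound of Hujter and Tuza [11] on maximal independent sets in triangle-free graphs.

Encoding truth values by the nodes kept in the bags, and testing them along a forced path, goes back to the NP-hardness proofs in [8, 9]. Our reductions must also keep the views as small as $(2+o(1))N+O(\log s)$ while simulating a whole program. Grouping bits to obtain a tight base follows [13]. The sets in Lemma 4.3 form a partition system of the kind used for set cover [14].

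Gadgets connect our bounds to an extremal problem. Let $\sigma=\limsup_n\mathrm{sep}(n)^{1/n}$, where $\mathrm{sep}(n)$ is the maximum number of minimal separators in a graph with $n$ nodes. It is known that $3^{1/3}<\sigma\le(1+\sqrt5)/2$ [6, 7]. In an extremal graph, some pair $x,y$ has at least $\mathrm{sep}(n)/n^2$ minimal $x$–$y$ separators. Deleting $x,y$ and taking their neighborhoods as $L,R$ gives a gadget with these cuts. So Theorems 4.4 and 5.2(1) exclude every base below $\sigma$, in their respective settings.

## 7. Conclusion and Future Work

Under the BP hypothesis, the best base in the arity of the views is exactly $\sqrt2$ for generalized hypertree decompositions of each fixed width $w\ge5$. For monotone circuits over a fixed Gaifman graph, it is unconditionally $\sqrt2$ at width two.

These results also clarify a remark in [10, Section 6.3], where the time $O^*(2^r)$ is quoted for fixed width. That bound holds for $w=2$, by Corollary 3.8. It fails for $w\ge7$ under the BP hypothesis, and for $w\ge4$ in the monotone model. The fixed-parameter tractability results of [10] are unaffected.

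Several gaps remain. Theorem 4.5 does not cover the widths $2$, $3$, and $4$. In terms of $r$, it leaves the coefficient in the exponent between $\lfloor(w-3)/2\rfloor$ and $w/2$. Fast subset convolution uses subtraction, and we do not know whether monotone circuits attain the base $\sqrt2$ for $w\ge3$. Finally, it would be interesting to know whether the base $\sigma$ can be attained for arbitrary views.
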